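\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Faster than $1/T$: minimax rates for the invariant density of pure jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the invariant density of $dX_t=b(X_t)dt+dL_t$ on the $d$-dimensional torus. The drift $b$ is unknown with H\"older smoothness $s$, and $L$ is a L\'evy process without Gaussian part whose L\'evy density is comparable to an $\alpha$-stable one, $1<\alpha<2$. With a Brownian component, the kernel estimator is known to be optimal and the quadratic risk is at best of order $\frac1T$. We show that both facts fail for pure jump noise. Let $\beta=s+\alpha-1$ and $d\ge2$. Firstly, the pointwise minimax risk from a continuous record of length $T$ is of exact order $T^{-2\beta/(d-\alpha)}$, which can be an arbitrarily high power of $\frac1T$. Secondly, if the L\'evy density is unknown as well, it is of order $T^{-1}+T^{-2\beta/(d-\alpha)}$, so that the parametric rate holds in every dimension for smooth drifts. Thirdly, for known noise we find the minimax rate for every sampling step $\Delta\le1$; it has three regimes. For $d=1$ and high frequency data there is a transition at $\alpha=\frac32$. Finally, no estimator linear in the occupation measure attains the new rates.
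\end{abstract}

\noindent{\bf Keywords:} Minimax risk, invariant density estimation, L\'evy driven SDE, stable-like noise, high frequency data, bias correction

\section{Introduction}

Stochastic differential equations with L\'evy noise describe systems exposed to abrupt shocks, and some of the most common specifications, such as the stable and tempered stable ones, have no Brownian part. The long run behaviour of such a system is summarised by its invariant density. We ask how accurately this density can be learned from one trajectory.

We work on the torus $\T^d=\R^d/\Z^d$ with the equation
\begin{equation}\label{model}
X_t=X_0+\int_0^t b(X_u)\,du+L_t,\qquad L_t=\int_0^t\!\!\int z\,\big(\nu(du,dz)-F(z)\,dz\,du\big),
\end{equation}
where $\nu$ is a Poisson random measure and $F(z)$ is comparable to $|z|^{-d-\alpha}$, with $\alpha\in(1,2)$. The process is observed on $[0,T]$, either continuously or with step $\Delta=T/n$.

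The problem is well understood when a non-degenerate Brownian term is added to the equation. For the kernel estimator, Amorino and Gloter \cite{AG1} obtained a risk bound which depends on $\alpha$ when $d=1$. Amorino and Nualart \cite{AN} asked whether the jumps were really responsible for this dependence. They showed that the optimal rate for $d=1$ is $\frac1T$, and they gave a sup-norm lower bound $\frac{\log T}{T}$ for $d=2$. Higher dimensions are treated in \cite{A} and sup-norm upper bounds in \cite{DST}. For a density of smoothness $\beta$, the pointwise rates found in this literature are
\begin{equation}\label{old}
\frac1T\quad(d=1),\qquad \frac{\log T}{T}\quad(d=2),\qquad T^{-\frac{2\beta}{2\beta+d-2}}\quad(d\ge3),
\end{equation}
as for continuous diffusions \cite{K,DR,S,AG2}. For a discretely observed scalar diffusion one has to add $n^{-2\beta/(2\beta+1)}$, see \cite{AG3}. Thus the jumps do not affect the rate, kernel estimators are optimal, and the rate $\frac1T$ of Castellana and Leadbetter \cite{CL} is the fastest that occurs.

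In these works the Brownian motion dominates the jumps at small scales. Here we take up the question of \cite{AN} when the jumps are the only noise, and all three conclusions change. As in the lower bounds of \cite{AN}, let the noise first be fixed and the drift unknown. If $b$ has smoothness $s$, the invariant density has smoothness $\beta=s+\alpha-1$. For $d\ge2$ we prove that the minimax quadratic risk at a point is of order
\begin{equation}\label{new}
T^{-\frac{2\beta}{d-\alpha}}+\big(n\Delta^{2-\frac2\alpha}\big)^{-\frac{2\beta}{2s+d}}+n^{-\frac{2\beta}{2\beta+d}},
\end{equation}
uniformly in $\Delta\le1$ and with no logarithmic gap. For a continuous record only the first term remains. If $F$ is also unknown, with no smoothness assumed, the risk for a continuous record is of order $T^{-1}+T^{-2\beta/(d-\alpha)}$. Kernel, wavelet and projection estimators, on the other hand, cannot improve on $T^{-2\beta/(2\beta+d-\alpha)}$. For instance, take $d=3$, $\alpha=\frac32$ and a Lipschitz drift. These linear estimators have risk at least $T^{-2/3}$, whereas the minimax risk is $T^{-1}$ for unknown $F$ and $T^{-2}$ for known $F$.

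The reason is that, once the jumps are removed, the path reveals the drift at every point it visits. What limits the estimation is the size of the holes left by the path. A ball of radius $r$ is hit at a rate of order $r^{d-\alpha}$, so these holes have radius $r=T^{-1/(d-\alpha)}$, and interpolation recovers $b$ up to an error $r^s$. Plugging this into the stationary equation gives the bound $r^s$ for the density, which falls short of the optimal $r^{s+\alpha-1}$. The main difficulty is to gain the factor $r^{\alpha-1}$. A first order correction does not suffice in general, because the occupation measure has long range correlations. We remove them by multiplying the relative errors of several independent occupation densities (Proposition \ref{P2}).

Some ingredients have predecessors in other settings. The quantity $n\Delta^{2-2/\alpha}$ is the order of the information on a finite dimensional drift parameter, see \cite{CG,M}. Estimating the invariant law through an estimator of a periodic drift was studied for diffusions by Nickl and Ray \cite{NR}. That exact evaluations at random points allow integration faster than the Monte Carlo rate goes back to Bakhvalov \cite{B}; see Heinrich \cite{He} for elliptic equations, and \cite{DP,ADP} for designs with unknown density. Our product correction is in the spirit of sequential Monte Carlo \cite{Ha} and of higher order bias corrections \cite{R}. To our knowledge, the first two rates in \eqref{new}, the result for unknown $F$ and the failure of linear estimators are new.

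Section \ref{S2} contains the assumptions and the main results. Section \ref{S3} collects the analytic estimates and a preliminary regression bound, and Section \ref{S4} contains the proofs of the theorems.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These constants, and those denoted by $c$, $C$, $r_0$ and $T_0$, depend only on $d$ and on the constants in the assumptions below.

\section{Model assumptions and main results}\label{S2}

We identify $\T^d$ with the cube $[-\frac12,\frac12)^d$ and write $|z|$ for the Euclidean norm of the representative of $z$. The measure $\nu$ in \eqref{model} lives on $\R_+\times[-\frac12,\frac12)^d$, has intensity $F(z)\,dz\,du$ and is independent of $X_0$. We fix $\alpha\in(1,2)$, $s\ge1$, $M>0$ and $0<c_1<c_2$.

\begin{enumerate}
\item[{\bf A1}] The drift belongs to $\Sigma:=\{b:\T^d\to\R^d,\ \|b\|_{C^s}\le M\}$. The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the H\"older seminorm of order $s-\lceil s\rceil+1$ of the highest ones.
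\item[{\bf A2}] The L\'evy density belongs to the set $\mathcal F$ of measurable functions on the cube with $c_1|z|^{-d-\alpha}\le F(z)\le c_2|z|^{-d-\alpha}$.
\end{enumerate}

No symmetry or continuity of $F$ is required. Up to a constant drift, {\bf A2} covers the reduction modulo $\Z^d$ of stable and tempered stable processes whose spectral density is bounded above and below. By Lemma \ref{L1}, $X$ has a unique invariant density $\mu_{b,F}$, and we take $X$ stationary. We drop $F$ from the notation when it is fixed.

Let $\Delta\in(0,1]$, $t_i=i\Delta$ and $T=n\Delta$. We set
\[
\gamma:=\alpha-1,\qquad\beta:=s+\gamma,\qquad\delta:=\Delta^{1/\alpha},\qquad\kappa:=\delta^\gamma,\qquad N:=n\kappa^2=n\Delta^{2-2/\alpha}.
\]
Note that $N\ge T$. Given $x\in\T^d$, the minimax risk is
\[
\mathcal R_{n,\Delta}(F):=\inf_{\tilde\mu}\sup_{b\in\Sigma}\E_{b,F}\big[(\tilde\mu-\mu_{b,F}(x))^2\big],
\]
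where $\tilde\mu$ ranges over the measurable functions of $(X_{t_i})_{0\le i\le n}$. We denote by $\mathcal R_T(F)$ the same quantity for the record $(X_t)_{t\le T}$. We write $\mathcal R_T(\mathcal F)$ when, in addition, the supremum is taken over $(b,F)\in\Sigma\times\mathcal F$.

In dimension one we restrict ourselves to high frequency data.
\begin{enumerate}
\item[{\bf A3}] If $d=1$, then $n\Delta^{(2\beta+1)/\alpha}\le1$ and $n\le T^A$, for some fixed $A>1$.
\end{enumerate}
The first condition is weaker than the usual $n\Delta^2\le1$. We introduce three scales, the first of which is used only for $d\ge2$:
\[
r_1:=T^{-\frac1{d-\alpha}},\qquad r_2:=N^{-\frac1{2s+d}},\qquad r_3:=n^{-\frac1{2\beta+d}}.
\]
The rate is
\[
\varphi_{n,\Delta}:=\begin{cases}
(r_1\vee r_2\vee r_3)^{2\beta}&\text{if }d\ge2,\\
N^{-2\beta/(2s+1)}&\text{if }d=1,\ \alpha<\frac32,\\
N^{-1}\log N&\text{if }d=1,\ \alpha=\frac32,\\
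N^{-1}&\text{if }d=1,\ \alpha>\frac32.
\end{cases}
\]
All the following results hold for $T\ge T_0$, uniformly in $x$. We begin with the upper bounds.

\begin{theorem}\label{T1}
Under {\bf A1}--{\bf A3} we have $\mathcal R_{n,\Delta}(F)\lesssim\varphi_{n,\Delta}$. If $d\ge2$, then $\mathcal R_T(F)\lesssim T^{-2\beta/(d-\alpha)}$.
\end{theorem}

The last rate is faster than $\frac1T$ when $2\beta>d-\alpha$, which always holds for $d\in\{2,3\}$. Integrating in $x$, we see that the whole invariant law is then estimated in total variation at a better rate than the $T^{-1/2}$ of a single ergodic average. For $d=1$, taking $A$ large shows that $\mathcal R_T(F)$ decays faster than any power of $T$.

The gain over \eqref{old} does not rest on exact knowledge of the noise.

\begin{theorem}\label{T2}
Let $d\ge2$. Under {\bf A1}--{\bf A2} we have $\mathcal R_T(\mathcal F)\lesssim T^{-1}+T^{-2\beta/(d-\alpha)}$.
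\end{theorem}

So the rate $\frac1T$, which requires $d=1$ in \eqref{old}, is reached for all $d\le2\beta+\alpha$. None of these bounds can be improved.

\begin{theorem}\label{T3}
Under {\bf A1}--{\bf A3} we have $\mathcal R_{n,\Delta}(F)\gtrsim\varphi_{n,\Delta}$ for every $F\in\mathcal F$. If $d\ge2$, then
\[
\mathcal R_T(F)\gtrsim T^{-\frac{2\beta}{d-\alpha}}\qquad\text{and}\qquad\mathcal R_T(\mathcal F)\gtrsim T^{-1}+T^{-\frac{2\beta}{d-\alpha}}.
\]
\end{theorem}

We call an estimator linear if it is of the form $\frac1n\sum_{i<n}f(X_{t_i})$ or $\frac1T\int_0^Tf(X_t)dt$, where $f$ is a bounded deterministic function which may depend on everything except $b$.

\begin{theorem}\label{T4}
Under {\bf A1}--{\bf A2}, every linear estimator $\tilde\mu$ satisfies
\[
\sup_{b\in\Sigma}\E_b\big[(\tilde\mu-\mu_b(x))^2\big]\gtrsim\begin{cases}T^{-1}&\text{if }d=1,\\ T^{-2\beta/(2\beta+d-\alpha)}&\text{if }d\ge2.\end{cases}
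\]
\end{theorem}

For $d\ge2$ this is of larger order than $\varphi_{n,\Delta}$ as soon as $n\Delta^{(2\beta+d)/\alpha}\to0$. If instead $n\Delta^{(2\beta+d)/\alpha}\ge1$, a kernel estimator is optimal, as the proof of Theorem \ref{T1} shows.

\begin{remark}
The part of $\varphi_{n,\Delta}$ that involves $N$ is $N^{-1}$, $N^{-1}\log N$ or $N^{-2\beta/(2s+d)}$ according to whether $d$ is smaller than, equal to or larger than $2(\alpha-1)$. Formally setting $\alpha=2$ gives $N=T$ and the three rates in \eqref{old}. The logarithm of the planar case in \textnormal{\cite{AN}} thus reappears on the circle at $\alpha=\frac32$.
\end{remark}

\begin{remark}
Unlike \textnormal{\cite{AN}}, we use a compact state space, and we put the smoothness assumption on $b$ and deduce that of $\mu_b$. Our estimators use the value of $s$ and are not designed for fast computation. We do not treat $\alpha\le1$, multiplicative noise, or discrete observations with unknown $F$.
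\end{remark}

\section{Preliminary results}\label{S3}

Integrals and $L^p$ norms are over $\T^d$ unless stated otherwise. For $\xi\in2\pi\Z^d$ we put $e_\xi(y)=e^{\ii\xi\cdot y}$, $f^\wedge(\xi)=\int fe_{-\xi}$ and $\|f\|_{H^t}^2=\sum_{\xi\ne0}|\xi|^{2t}|f^\wedge(\xi)|^2$. The convolution of two vector fields includes their scalar product. We fix smooth even Littlewood--Paley kernels $(\chi_j)_{j\ge0}$, with $f=\sum_j\chi_j*f$, and denote by $\mathcal B^t$ the space normed by $\sup_j2^{jt}\|\chi_j*f\|_\infty$. For $t>0$ it is an algebra, and $\mathcal B^{t'}\subset C^t\subset\mathcal B^t$ if $t'>t$.

We have $\E e_\xi(L_t)=e^{-t\psi(\xi)}$, where $\psi(\xi)=\int(1-e^{\ii\xi\cdot z}+\ii\xi\cdot z)F(z)dz$. By {\bf A2},
\begin{equation}\label{psi}
\re\psi(\xi)\asymp|\psi(\xi)|\asymp|\xi|^\alpha.
\end{equation}
Let $q_t$ be the density of $L_t$ on $\T^d$ and $Q_t$ the associated semigroup. Let $P^b_t$ be the semigroup of $X$, and put $\phi_t(z):=t(t^{1/\alpha}+|z|)^{-d-\alpha}$. The first lemma is essentially contained in \cite{BJ,CZ}.

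\begin{lemma}\label{L1}
For $b\in\Sigma$, $X$ has a continuous transition density $p^b_t(y,z)$, and for $t\le1$,
\begin{gather}
p_t^b(y,z)\asymp q_t(z-y)\asymp\phi_t(z-y),\qquad|\nabla_yp^b_t(y,z)|\lesssim t^{-1/\alpha}q_t(z-y),\label{hk}\\
\big|\nabla_y^m\big(p^b_t(y,z)-q_t(z-y)\big)\big|\lesssim t^{(\gamma-m)/\alpha}q_t(z-y),\qquad m=0,1.\label{hk2}
\end{gather}
For $b,b'\in\Sigma$ and $t>0$,
\begin{equation}\label{duh}
p^b_t(y,z)-p^{b'}_t(y,z)=\int_0^t\!\!\int p^b_u(y,w)\,(b-b')(w)\cdot\nabla_wp^{b'}_{t-u}(w,z)\,dw\,du.
\end{equation}
There is a unique invariant density $\mu_b$. It is continuous and $\mu_b\asymp1$. For $t\ge\frac12$ we have $p^b_t\asymp1$ and $|p^b_t(y,z)-\mu_b(z)|\lesssim e^{-ct}$.
\end{lemma}

\begin{proof}
For small $\epsilon$, let $\tilde F(z)=\epsilon|z|^{-d-\alpha}$ outside the cube and $\tilde F(z)=F(z)-\epsilon\sum_{j\in\Z^d\setminus\{0\}}|z+j|^{-d-\alpha}$ inside it. Then $\tilde F\asymp|z|^{-d-\alpha}$ on $\R^d$ and the periodisation of $\tilde F$ is $F$. So, modulo $\Z^d$ and up to a bounded constant drift, $L$ has the law of the centred L\'evy process with density $\tilde F$. By \cite[Theorem 2.1 and Lemma 2.4]{CZ}, the density of the latter at time $t$ is comparable to $\phi_t$ on $\R^d$ and its gradient is $O(t^{-1/\alpha}\phi_t)$. A shift of size $O(t)$ and periodisation preserve these bounds on bounded time intervals. This gives \eqref{hk} for $b=0$.

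It\^o's formula yields $P^b_t=Q_t+\int_0^tP^b_u(b\cdot\nabla Q_{t-u})du$, and by iteration
\[
P^b_t=\sum_{m\ge0}\int_{u_0+\dots+u_m=t}Q_{u_0}(b\cdot\nabla Q_{u_1})\cdots(b\cdot\nabla Q_{u_m}).
\]
We use $|\nabla q_u|\lesssim u^{-1/\alpha}q_u$ and the Chapman--Kolmogorov equation, and evaluate the resulting Dirichlet integrals. On bounded time intervals, the kernel of the $m$th term is then at most $a_mt^{m\gamma/\alpha}q_t$ and its gradient in $y$ is at most $a_mt^{(m\gamma-1)/\alpha}q_t$, with $a_m^{1/m}\to0$. This proves continuity, \eqref{hk2} and the upper bounds in \eqref{hk}. The lower bound follows from \eqref{hk2} for small $t$, and then from Chapman--Kolmogorov. Subtracting the series for $b$ and $b'$ and telescoping each product gives \eqref{duh}. The last assertions follow from $p^b_{1/2}\asymp1$ by Doeblin's theorem.
\end{proof}

The sensitivity of $\mu_b(x)$ to the drift is described by
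\[
g_{b,x}(y):=\int_0^\infty\nabla_yp^b_t(y,x)\,dt,\qquad\Gamma:=-\int_0^\infty\nabla q_t\,dt.
\]
Thus $g_{0,x}(y)=\Gamma(x-y)$, and $\Gamma^\wedge(\xi)=-\ii\xi/\psi(-\xi)$ for $\xi\ne0$.

We fix $\eta:=(1-\gamma)/4$ and an exponent $p>\max(4,d/\gamma,d/\eta)$, with conjugate $p'$. Given a scale $r\in(0,1)$, we measure errors in the norm
\[
\|f\|_*:=\|f/\omega\|_\infty+\|f\|_p,\qquad\omega(y):=(1+|y-x|/r)^\eta.
\]
It controls $f$ pointwise near $x$ and avoids the logarithm that a supremum norm would cost. Clearly $\|f(\cdot+z)\|_*\le(1+|z|/r)\|f\|_*$. We say that $\Lambda f(y)=\int\Lambda(dz)f(y+z)$ is an \emph{average at scale $r$} if $\Lambda$ is a matrix valued measure of total mass $\mathrm{Id}$ with $\int(1+|z|/r)|\Lambda|(dz)\lesssim1$. Such operators are bounded for $\|\cdot\|_*$.

\begin{lemma}\label{L2}
Let $b,b'\in\Sigma$. Then $|g_{b,x}(y)|\lesssim|y-x|^{\gamma-d}$, so that $\|g_{b,x}\|_{p'}\lesssim1$, and
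\begin{align}
\mu_b(x)-\mu_{b'}(x)&=\int g_{b',x}\cdot(b-b')\,\mu_b,\label{id}\\
g_{b,x}(y)&=\Gamma(x-y)+\int\Gamma(w-y)\,(b\cdot g_{b,x})(w)\,dw.\label{res}
\end{align}
In particular $\mu_b=1+\Gamma*(b\mu_b)$. Moreover $\|\mu_b\|_{\mathcal B^\beta}\lesssim1$, so $\mu_b$ is Lipschitz. Finally, for every average $\Lambda$ at scale $r$,
\begin{equation}\label{smooth}
\Big|\int g_{b,x}\cdot(\Lambda f-f)\Big|\lesssim r^\gamma\|f\|_*.
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge1$,
\[
\nabla_yp^b_t(y,x)=\int\nabla_yp^b_{1/2}(y,w)\big(p^b_{t-1/2}(w,x)-\mu_b(x)\big)dw=O(e^{-ct}).
\]
Since $\int_0^1t^{-1/\alpha}\phi_t(z)dt\lesssim|z|^{\gamma-d}$, the bound on $g_{b,x}$ follows. To get \eqref{id}, integrate \eqref{duh} against $\mu_b(y)dy$ and let $t\to\infty$. To get \eqref{res}, write \eqref{duh} for the pair $(0,b)$, differentiate in $y$ and integrate in $t$. The equation for $\mu_b$ is \eqref{id} with $b'=0$, since $\mu_0=1$.

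From $q_t=q_{t/2}*q_{t/2}$ we get $|\nabla^2q_t|\lesssim t^{-2/\alpha}\phi_t$ for $t\le1$, and so, as above, $|\nabla\Gamma(z)|\lesssim|z|^{\gamma-1-d}$. Splitting the integral at $|y|=2|z|$ and using $\gamma+\eta<1$, we obtain
\begin{equation}\label{mod}
\int|\Gamma(y+z)-\Gamma(y)|\,(1+|y|/r)^{\eta'}dy\lesssim|z|^\gamma(1+|z|/r)^{\eta'},\qquad\eta'\in\{0,\eta\}.
\end{equation}
With $\eta'=0$ this gives $\|\chi_j*\Gamma\|_1\lesssim2^{-j\gamma}$, so convolution with $\Gamma$ maps $\mathcal B^t$ to $\mathcal B^{t+\gamma}$. Starting from $b\mu_b\in L^\infty\subset\mathcal B^0$, finitely many iterations of $\mu_b=1+\Gamma*(b\mu_b)$ give the bound in $\mathcal B^{s+\gamma}$.

The left hand side of \eqref{smooth} is at most $\int|\Lambda|(dz)\int|g_{b,x}(y-z)-g_{b,x}(y)||f(y)|dy$. We insert \eqref{res} and use \eqref{mod}. In the inner integral, the first term contributes at most $C|z|^\gamma(1+|z|/r)^\eta\|f/\omega\|_\infty$. By Young's inequality, the second contributes at most $C|z|^\gamma\|g_{b,x}\|_{p'}\|f\|_p$. Both are $\lesssim r^\gamma(1+|z|/r)\|f\|_*$.
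\end{proof}

We next give a variance bound of Kipnis--Varadhan type \cite{KV}. It does not require reversibility.

\begin{lemma}\label{L3}
Let $f$ be bounded with $\int f\mu_b=0$, and let $T\ge1$. Then
\[
\E_b\Big[\Big(\frac1n\sum_{i<n}f(X_{t_i})\Big)^2\Big]\lesssim\frac1n\|f\mu_b\|_2^2+\frac1T\|f\mu_b\|^2_{H^{-\alpha/2}}.
\]
\end{lemma}

\begin{proof}
The bounded function $u=\sum_{i\ge0}P^b_{t_i}f$ solves $u-P^b_\Delta u=f$. By \eqref{hk} and \eqref{psi},
\[
\mathcal E:=\int uf\mu_b=\frac12\E_b\big[(u(X_\Delta)-u(X_0))^2\big]\gtrsim\sum_{\xi\ne0}|u^\wedge(\xi)|^2\min(1,\Delta|\xi|^\alpha).
\]
The Cauchy--Schwarz inequality applied to $\int uf\mu_b$ now gives $\mathcal E\lesssim\|f\mu_b\|_2^2+\Delta^{-1}\|f\mu_b\|^2_{H^{-\alpha/2}}$. The same display shows that $\Var u(X_0)\lesssim\mathcal E/\Delta\le n\mathcal E$. Finally,
\[
\sum_{i<n}f(X_{t_i})=u(X_0)-u(X_{t_n})+\sum_{i<n}\big(u(X_{t_{i+1}})-P^b_\Delta u(X_{t_i})\big),
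\]
and the last sum is a martingale with variance at most $2n\mathcal E$.
\end{proof}

To read the drift from discrete data we use a bounded transformation of the increments. Let $\lambda:=2\pi\lceil1/\delta\rceil$, so that $\lambda\Delta\asymp\kappa$, and let $\xi_a$ be $\lambda$ times the $a$th basis vector. We define $Y_i\in\R^d$ by
\[
Y_i^a:=\frac1{\lambda\Delta}\im\Big(e^{\Delta\psi(\xi_a)}e_{\xi_a}(X_{t_{i+1}}-X_{t_i})\Big),\qquad m_b(y):=\E_b[Y_0\,|\,X_0=y].
\]
By \eqref{psi}, $|Y_i|\lesssim1/\kappa$.

\begin{lemma}\label{L4}
Let $b,b'\in\Sigma$, $h=b-b'$ and $\delta\le r\le r_0$, with $r_0$ small enough. Then $\|m_b\|_{C^s}\lesssim1$, and there is an average $K$ at scale $\delta$ such that
\begin{equation}\label{K}
\|m_b-m_{b'}-Kh\|_*\lesssim\kappa\|h\|_*.
\end{equation}
Moreover,
\begin{equation}\label{inv}
\|m_b-m_{b'}\|_*\lesssim\|h\|_*\lesssim\|m_b-m_{b'}\|_*+\delta^s.
\end{equation}
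\end{lemma}

\begin{proof}
Let $X^y$ be the solution started at $y$ and $U(y)=\Delta^{-1}\int_0^\Delta b(X^y_u)du$. The map $y\mapsto X_u^y-L_u$ is the flow of the vector field $b(\cdot+L_u)$, which is bounded in $C^s$. As $s\ge1$, Gronwall's lemma gives $\|U\|_{C^s}\lesssim1$ for every path of $L$. Since $e^{\Delta\psi(\xi_a)}e_{\xi_a}(L_\Delta)$ is bounded and has mean one,
\[
m_b^a(y)=\im\E\Big[e^{\Delta\psi(\xi_a)}e_{\xi_a}(L_\Delta)\,\frac{e^{\ii\lambda\Delta U^a(y)}-1}{\lambda\Delta}\Big]
\]
is bounded in $C^s$.

By \eqref{duh},
\[
(m_b-m_{b'})^a(y)=\frac1{\lambda\Delta}\im\Big(e^{\Delta\psi(\xi_a)}e_{-\xi_a}(y)\int_0^\Delta P^b_u\big(h\cdot\nabla P^{b'}_{\Delta-u}e_{\xi_a}\big)(y)\,du\Big).
\]
If both semigroups are replaced by $Q$, the right hand side becomes
\[
(Kh)^a(y):=\frac1\Delta\int_0^\Delta\!\!\int\re\big(e^{u\psi(\xi_a)}e_{\xi_a}(z)\big)q_u(z)\,h^a(y+z)\,dz\,du.
\]
This is an average at scale $\delta$, because $\int|z|q_u(z)dz\lesssim u^{1/\alpha}$. By \eqref{hk} and \eqref{hk2}, the replacement costs at most $C\int_0^\Delta(\Delta-u)^{-1/\alpha}Q_u|h|(y)\,du$. Each $Q_u$ with $u\le\Delta$ is bounded for $\|\cdot\|_*$, and $\int_0^\Delta u^{-1/\alpha}du\asymp\kappa$. This proves \eqref{K} and the first inequality in \eqref{inv}.

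Let $\ell=\lceil s\rceil$. An $\ell$-fold difference of $h$ with steps $z_1,\dots,z_\ell$ is bounded by $C|z_1|\cdots|z_{\ell-1}||z_\ell|^{s-\ell+1}$. Hence $\|(I-K)^\ell h\|_\infty\lesssim\delta^s$. From $h=(I-K)^\ell h+\sum_{j<\ell}(I-K)^jKh$ and \eqref{K} we get
\[
\|h\|_*\lesssim\delta^s+\|m_b-m_{b'}\|_*+\kappa\|h\|_*.
\]
The last term is absorbed since $\kappa\le r_0^\gamma$.
\end{proof}

Put $\theta:=d-\alpha$ if $d\ge2$ and $\theta:=1/A$ if $d=1$. We call the scale $r$ \emph{admissible} if
\begin{equation}\label{adm}
\delta\le r\le r_0,\qquad Tr^\theta\ge1,\qquad Nr^{2s+d}\ge1.
\end{equation}
We also fix an integer $k$ with $k\theta\ge d+1$, and set $n':=\lfloor n/(2k+2)\rfloor$. At an admissible scale a ball of radius $r$ may stay empty with probability of order one, so the next estimator has a random bandwidth.

\begin{proposition}\label{P1}
Let $r$ be admissible. Let $Y_i'=\Psi(X_{t_i},X_{t_{i+1}})$, where $|\Psi|\lesssim1/\kappa$, and suppose that $m(y)=\E_b[Y'_0|X_0=y]$ satisfies $\|m\|_{C^s}\lesssim1$. There is an estimator $\hat m$, computed from $(X_{t_i},Y_i')_{i<n'}$ without using $F$, such that
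\[
\E_b\|\hat m-m\|_*^4\lesssim r^{4s}.
\]
Adding a vector $v$ to all the $Y_i'$ changes $\hat m$ by at most $|v|$ at each point.
\end{proposition}

\begin{proof}
{\it Step 1.} Fix $c_0\in(0,1)$ and a ball of radius $c_0R$, where $R=2^jr\le\frac14$ and $j\ge0$. We claim that, for some $c'>0$, the ball contains at least $n_j:=\lceil c'nR^d\rceil$ of the points $(X_{t_i})_{i<n'}$, except with probability $C\exp(-c2^{j\theta})$.

Cut the indices into groups of length $2\lceil1/\Delta\rceil$. The number of groups is of order $T$. Let $\zeta$ be the number of visits to the ball in the second half of a group. Conditionally on the past up to the start of that group, Lemma \ref{L1} and $R\ge\delta$ give
\[
\E\zeta\ge a_1:=\frac{cR^d}\Delta,\qquad\E\zeta^2\lesssim\frac{R^d}\Delta\Big(1+\sum_{1\le i\le2/\Delta}\min\big(1,R^dt_i^{-d/\alpha}\big)\Big)\lesssim a_1^2R^{-(d-\alpha)_+}.
\]
Let $a_2$ be this bound on $\E\zeta^2$. We have $\E e^{-u\zeta}\le\exp(-ua_1+u^2a_2/2)$ for $u\ge0$. Chernoff's bound with $u=a_1/(2a_2)$ shows that the average of $\zeta$ over the groups is below $a_1/2$ with probability at most $\exp(-cTR^{(d-\alpha)_+})$. By \eqref{adm}, $TR^{(d-\alpha)_+}\ge2^{j\theta}$, and the claim follows.

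{\it Step 2.} Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $(z_a)_{a\le\dim\mathcal P}$ be a unisolvent set in $B(0,\frac12)$. By continuity, there is $c_0<\frac12$ with the following property. For any probability measures $\pi_a$ on $B(z_a,c_0)$, the map $P\mapsto(\int Pd\pi_a)_a$ is invertible on $\mathcal P$, with uniformly bounded inverse.

Partition $\T^d$ into cubes of side $1/\lceil1/r\rceil$, and consider a cube $\mathcal C$ with centre $y$. Call $j$ good if $R=2^jr\le\frac14$ and each ball $B(y+Rz_a,c_0R)$ contains at least $n_j$ points. For the smallest good $j$, let $\hat m$ on $\mathcal C$ be the vector of polynomials whose average over the first $n_j$ points in each ball equals the average of the corresponding $Y_i'$. If no $j$ is good, let $\hat m=0$ on $\mathcal C$. The last assertion of the proposition is then clear.

The sum of $Y_i'-m(X_{t_i})$ over the first $n_j$ visits to a ball, or over all visits if there are fewer, is a martingale with quadratic variation $\lesssim n_j/\kappa^2$. By Burkholder's inequality, its $L^p(\P_b)$ norm divided by $n_j$ is $\lesssim(NR^d)^{-1/2}\le2^{-jd/2}r^s$. A value $j\ge1$ is selected only if $j-1$ is not good. Comparing $\hat m$ with the Taylor polynomial of $m$ at $y$, we obtain
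\[
\Big\|\sup_{\mathcal C}|\hat m-m|\Big\|_{L^p(\P_b)}\lesssim\sum_{j\ge0}\Big((2^jr)^se^{-c2^{j\theta}}+2^{-jd/2}r^s\Big)+e^{-cr^{-\theta}}\lesssim r^s.
\]
Since $\eta p>d$, we have $\sum_{\mathcal C}\sup_{\mathcal C}\omega^{-p}\lesssim1$. Summing $p$th moments over the cubes gives $\E_b\|\hat m-m\|_*^p\lesssim r^{ps}$.
\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}

The statement on $\mathcal R_T(F)$ follows from the discrete one, by sampling the path so finely that $r_2\vee r_3\le r_1$. We write $\mu=\mu_b$.

{\it Step 1: low frequency.} Let $d\ge2$ and $\delta\ge r_3$. We use the kernel estimator with kernel $\sum_{2^j\le1/r_3}\chi_j$. This kernel is bounded in $L^1$, and its supremum is $O(r_3^{-d})$. By Lemma \ref{L2} the bias is $O(r_3^\beta)$. By Lemma \ref{L1}, $|p_t^b(y,z)-\mu(z)|\lesssim t^{-d/\alpha}$ for all $t>0$. As $d>\alpha$, the variance is at most
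\[
\frac Cn\Big(r_3^{-d}+\sum_{i\ge1}t_i^{-d/\alpha}\Big)\lesssim\frac{r_3^{-d}+\delta^{-d}}n\lesssim r_3^{2\beta}.
\]

{\it Step 2: the scale and the blocks.} If $d\ge2$ and $\delta<r_3$, then $Nr_3^{2s+d}=(\delta/r_3)^{2\gamma}<1$. So $r_2>r_3>\delta$, and $r:=r_1\vee r_2$ is admissible. If $d=1$, then $r:=r_2$ is admissible, because {\bf A3} gives $r_2\ge\delta\ge1/n\ge T^{-A}$. In both cases it is enough to construct an estimator with risk
\begin{equation}\label{goal}
\lesssim r^{2\beta}+\frac{I(r)}N,\qquad I(r):=\int(r+|z|)^{2\gamma-2d}dz.
\end{equation}
Indeed, $I(r)$ is of order $r^{2\gamma-d}$, $\log(1/r)$ or $1$ according to whether $2\gamma<d$, $2\gamma=d$ or $2\gamma>d$. In each case \eqref{goal} is $\lesssim\varphi_{n,\Delta}$.

For $0\le l\le k$, block $l$ consists of the transitions with index $2ln'\le i<(2l+1)n'$. The gaps between blocks have length of order $T$. By Lemma \ref{L1}, the joint law of the blocks is within $Ce^{-cT}$, in total variation, of that of independent stationary blocks. We project the final estimator onto a fixed bounded interval containing all possible values of $\mu(x)$. Since $e^{-cT}\lesssim r^{2\beta}$, we may assume that the blocks are independent.

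{\it Step 3: a first estimator.} We apply Proposition \ref{P1} to the $Y_i$ of block $0$. Let $\hat b$ minimise $\|m_{b'}-\hat m\|_*$ as $b'$ ranges over a finite subset of $\Sigma$ which is $r^s$-dense for the supremum norm. We set
\[
h:=b-\hat b,\qquad D:=m_b-m_{\hat b},\qquad\bar\mu:=\mu_{\hat b},\qquad g:=g_{\hat b,x}.
\]
By \eqref{inv}, $\|h\|_*\lesssim\|\hat m-m_b\|_*+r^s$. By \eqref{id}, $\|\bar\mu-\mu\|_\infty\lesssim\|h\|_p$. Since $s>\gamma$, there is a variable $Z\ge1$, depending only on block $0$, with $\E_bZ^4\lesssim1$ and
\begin{equation}\label{Z}
\|h\|_*+\|D\|_*\le Zr^s,\qquad\|\bar\mu-\mu\|_\infty\le Zr^\gamma.
\end{equation}

{\it Step 4: the correction.} By \eqref{id}, $\mu(x)=\bar\mu(x)+\int g\cdot\mu h$, so we have to estimate $\mu h$. In the remaining blocks the residuals $R_i:=Y_i-m_{\hat b}(X_{t_i})$ have conditional mean $D(X_{t_i})$. Let $\rho$ be the uniform probability density on $B(0,r)$. For $1\le l\le k$ we put
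\[
U_l(y):=\frac1{n'}\sum_{i\in\text{block }l}\rho(y-X_{t_i})R_i,\qquad B_l(y):=\frac1{n'}\sum_{i\in\text{block }l}\rho(y-X_{t_i}).
\]
With $W_0:=1$, the estimator is defined by
\begin{equation}\label{est}
W_l:=\prod_{j=1}^l\Big(1-\frac{B_j}{\bar\mu}\Big),\qquad V:=\sum_{l=1}^kW_{l-1}U_l,\qquad\tilde\mu:=\bar\mu(x)+\int g\cdot V.
\end{equation}
The weight $W_{l-1}$ makes block $l$ compensate for the excess or lack of visits in the earlier blocks. The following bound is the core of the proof. We postpone its proof to Section \ref{S45}.

\begin{proposition}\label{P2}
Let $r$ be admissible and let blocks $1,\dots,k$ be independent and stationary. Let $\bar\mu$, $g$, $D$ and $Z\ge1$ be deterministic, with
\[
\bar\mu\asymp1,\qquad|g(y)|\lesssim|y-x|^{\gamma-d},\qquad\|D\|_*\le Zr^s,\qquad\|\bar\mu-\mu\|_\infty\le Zr^\gamma.
\]
Let $R_i$ be a fixed function of $(X_{t_i},X_{t_{i+1}})$ with $\E_b[R_i|X_{t_i}]=D(X_{t_i})$ and $|R_i-D(X_{t_i})|\lesssim1/\kappa$. Then
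\[
\E_b\Big[\Big(\int g\cdot\big(V-\rho*(\mu D)\big)\Big)^2\Big]\lesssim Z^4r^{2\beta}+\frac{I(r)}N.
\]
\end{proposition}

We apply it conditionally on block $0$. It remains to control
\[
\rho*(\mu D)-\mu h=\rho*\big(\mu(D-Kh)\big)+\rho*\big(\mu Kh-K(\mu h)\big)+\big(\rho*K(\mu h)-\mu h\big).
\]
By \eqref{K}, the first term has $L^p$ norm $\lesssim\kappa\|h\|_*$. Since $\mu$ is Lipschitz, the second has $L^p$ norm $\lesssim\delta\|h\|_*$. To the third we apply \eqref{smooth}, as $\rho*K$ is an average at scale $r$. Using $\delta\le\kappa\le r^\gamma$ and $\|g\|_{p'}\lesssim1$, we get
\[
\Big|\int g\cdot\big(\rho*(\mu D)-\mu h\big)\Big|\lesssim r^\gamma\|h\|_*\le Zr^\beta.
\]
Taking the expectation over block $0$ gives \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $r:=r_1\vee T^{-1/(2\beta)}$. We have to reach the risk $r^{2\beta}$. We choose $n$ so large that $r$ is admissible for $\Delta=T/n$. We use the same blocks as before, except that block $0$ now includes the whole path on $[0,T']$, where $T':=n'\Delta\asymp T$.

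{\it Step 1: the drift is observed up to a constant.} Let $v:=L_{T'}/T'$, which depends only on block $0$. Since $L$ is centred with bounded jumps, $\E|v|^4\lesssim T^{-2}\le r^{4\beta}$. Let $S^j_t$ be the sum of the jumps of $X$ of size larger than $2^{-j}$ up to time $t$. Almost surely, $S^j_t-\frac t{T'}S^j_{T'}\to L_t-vt$ uniformly on $[0,T]$. Subtracting this limit from $X_t$ and taking the right derivative, we observe $Y_i':=b(X_{t_i})+v$ for all $i<n$.

We apply Proposition \ref{P1}, including its last assertion, to the $Y_i'$ of block $0$. Let $\hat b$ be the point of a finite $r^s$-dense subset of $\Sigma$ closest to $\hat m$ for $\|\cdot\|_*$. Then $h:=b-\hat b$ satisfies $\E\|h\|_*^4\lesssim r^{4s}$.

{\it Step 2: stability with respect to $F$.} Let $F,F'\in\mathcal F$, and put
\[
w:=\mu_{b,F}-\mu_{b,F'},\qquad f:=(\Gamma_F-\Gamma_{F'})*(b\mu_{b,F}).
\]
By Lemma \ref{L2}, $w-f=\Gamma_{F'}*(bw)$. Let $g'$ be the function $g_{b,x}$ for the noise $F'$. Multiplying \eqref{res} by $(bw)(y)$ and integrating gives $\int(b\cdot g')w=(w-f)(x)+\int(b\cdot g')(w-f)$. That is,
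\begin{equation}\label{stab}
w(x)=f(x)+\int(b\cdot g')f.
\end{equation}
As $x$ is arbitrary, $\|w\|_\infty\lesssim\|f\|_\infty$.

Let $\mathcal L_F$ be the generator of $L$. Let $G'$ be the function with mean zero and Fourier coefficients $1/\psi_{F'}(-\xi)$. Since $\nabla G'=-\Gamma_{F'}$, Bernstein's inequality gives $\|\chi_j*G'\|_1\lesssim2^{-j\alpha}$. For $\xi\ne0$,
\[
f^\wedge(\xi)=(\psi_{F'}-\psi_F)(-\xi)\,(G')^\wedge(\xi)\,\mu_{b,F}^\wedge(\xi).
\]
By Young's inequality, $\|\chi_j*f\|_\infty\lesssim2^{-j(\alpha+\beta)}\|(\mathcal L_F-\mathcal L_{F'})\chi_j\|_1$. For $2^j>1/r$ we use the bound $\|\mathcal L_F\chi_j\|_1\lesssim2^{j\alpha}$, which follows from {\bf A2}. This yields
\begin{equation}\label{stab2}
\|w\|_\infty\lesssim[\mathcal L_F-\mathcal L_{F'}]+r^\beta,\qquad[\mathcal L]:=\sum_{2^j\le1/r}2^{-j(\alpha+\beta)}\|\mathcal L\chi_j\|_1.
\end{equation}

{\it Step 3: estimation of $F$.} The jumps are observed, and so is the operator
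\[
\hat{\mathcal L}u(y):=\frac1{T'}\int_0^{T'}\!\!\int\big(u(y+z)-u(y)-z\cdot\nabla u(y)\big)\,\nu(dt,dz).
\]
With $\tilde\nu$ the compensated measure,
\[
(\hat{\mathcal L}-\mathcal L_F)\chi_j(y)=\frac1{T'}\int_0^{T'}\!\!\int\big(\chi_j(y+z)-\chi_j(y)\big)\,\tilde\nu(dt,dz)-v\cdot\nabla\chi_j(y).
\]
Splitting at $|z|=\frac12(2^{-j}+|y|)$ and using the rapid decay of $\chi_j$ and $\nabla\chi_j$, we get
\[
\int|\chi_j(y+z)-\chi_j(y)|^2F(z)\,dz\lesssim2^{jd}(2^{-j}+|y|)^{-d-\alpha}.
\]
The function $|y|^{-(d+\alpha)/2}$ is integrable since $d>\alpha$, and $\|\nabla\chi_j\|_1\lesssim2^j\le2^{jd/2}$. By Minkowski's inequality, $\E\|(\hat{\mathcal L}-\mathcal L_F)\chi_j\|_1^2\lesssim2^{jd}/T$. Therefore
\[
\E\big([\hat{\mathcal L}-\mathcal L_F]^2\big)\lesssim\frac1T\Big(\sum_{2^j\le1/r}2^{-j\alpha/2}\,2^{j(d-\alpha-2\beta)/2}\Big)^2\lesssim\frac{1+r^{2\beta+\alpha-d}}T\lesssim r^{2\beta}.
\]
The seminorm $[\cdot]$ involves finitely many frequencies, so $\mathcal F$ has a finite $r^\beta$-dense subset for it. Let $\hat F$ minimise $[\hat{\mathcal L}-\mathcal L_{F'}]$ over this subset. By \eqref{stab2}, the variable $\mathfrak e:=\|\mu_{b,F}-\mu_{b,\hat F}\|_\infty$ satisfies $\E\mathfrak e^2\lesssim r^{2\beta}$. Since $\mathfrak e\lesssim1$ and $\beta\ge2\gamma$, we also have $\E\mathfrak e^4\lesssim r^{4\gamma}$.

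{\it Step 4: conclusion.} We use \eqref{est} with $\bar\mu:=\mu_{\hat b,\hat F}$, with $g$ the function $g_{\hat b,x}$ for the noise $\hat F$, and with $R_i:=Y_i'-\hat b(X_{t_i})$. Thus $R_i=D(X_{t_i})$ for $D:=h+v$. Let $\mu=\mu_{b,F}$. By \eqref{id} for the noise $\hat F$,
\[
\mu(x)=\bar\mu(x)+\int g\cdot\mu h+O(\mathfrak e),\qquad\|\bar\mu-\mu\|_\infty\lesssim\|h\|_p+\mathfrak e.
\]
So \eqref{Z} holds again with $\E Z^4\lesssim1$. By \eqref{smooth},
\[
\Big|\int g\cdot\big(\rho*(\mu D)-\mu h\big)\Big|\lesssim r^\gamma\|h\|_*+|v|.
\]
Since $I(r)/N\lesssim r^{2\beta}$, Proposition \ref{P2} applied conditionally on block $0$ ends the proof. \qed

\subsection{Proof of Theorem \ref{T3}}

We use two hypotheses \cite[Theorem 2.2]{Ts}. If their laws are at total variation distance at most $\frac12$, or have bounded Kullback divergence, then the minimax risk is at least a constant times the squared difference of the two values of $\mu(x)$. In Steps 1 to 3 the hypotheses are the drifts $0$ and $h$.

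{\it Step 1: the perturbations.} Let $\Phi\not\equiv0$ be smooth, even and supported in the unit ball of $\R^d$, with Fourier transform $\Phi^\wedge\ge0$. Put $\Phi_r(y):=(\nabla\Phi)((y-x)/r)$. By \eqref{psi} and a Riemann sum, for $r\le r_0$,
\[
(\Gamma*\Phi_r)(x)=r^{1+d}\sum_{\xi\ne0}|\xi|^2\,\Phi^\wedge(r\xi)\re\frac1{\psi(\xi)}\gtrsim r^\gamma.
\]
We also have $(|\Gamma|*|\Phi_r|)(x)\lesssim r^\gamma$. By Lemma \ref{L2}, $\|\mu_h-1\|_\infty\lesssim\|h\|_\infty$ and $\mu_h-1=\Gamma*h+\Gamma*(h(\mu_h-1))$. Hence, if $h=\sum_ra_r\Phi_r\in\Sigma$ is a finite sum with $a_r\ge0$ and $\|h\|_\infty$ is small enough,
\begin{equation}\label{sep}
\mu_h(x)-1\gtrsim\sum_ra_rr^\gamma.
\end{equation}
We fix $\epsilon>0$ small. Then $h_r:=\epsilon r^s\Phi_r$ belongs to $\Sigma$, and $\mu_{h_r}(x)-1\gtrsim r^\beta$.

{\it Step 2: a ball that is never visited.} Let $d\ge2$ and $h=h_r$. With probability $1-O(r^s)$ we can give the two processes the same starting point. If they are driven by the same $L$, they then coincide on $[0,T]$ unless the driftless one enters the closed ball $\bar B(x,r)$. After entering it, by \eqref{hk}, this process spends an expected time $\gtrsim r^\alpha$ in $B(x,2r)$ during the next unit of time. Its expected occupation of $B(x,2r)$ during $[0,T+1]$ is $O(Tr^d)$. By the strong Markov property, the probability of entering is $O(Tr^{d-\alpha})$. For $r=cr_1$ with $c$ small, the total variation distance is at most $\frac12$. Thus
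\[
\min\big(\mathcal R_{n,\Delta}(F),\mathcal R_T(\mathcal F)\big)\ge\mathcal R_T(F)\gtrsim r_1^{2\beta}.
\]

{\it Step 3: discrete observations.} By \eqref{duh} and \eqref{hk},
\[
\Big|\frac{p^h_\Delta(X_0,X_\Delta)}{q_\Delta(X_\Delta-X_0)}-1\Big|\lesssim\E_0[S\,|\,X_0,X_\Delta],\qquad S:=\int_0^\Delta(\Delta-u)^{-1/\alpha}|h(X_u)|\,du.
\]
We bound the Kullback divergence of each transition by the $\chi^2$ divergence and use $\mu_h\lesssim1$. The divergence of the two samples is then $\lesssim\|h\|_\infty^2+n\E_0S^2$. Since $1<\alpha<2$, we have $\int_0^\infty u^{-1/\alpha}(u+t)^{-1/\alpha}du=Ct^{1-2/\alpha}$. Expanding the square, we obtain
\begin{equation}\label{KL}
KL\lesssim1+n\int_0^\Delta t^{1-2/\alpha}\Big(\int|h|\,Q_t|h|\Big)dt\lesssim1+N\|h\|_2^2.
\end{equation}
We now make four choices of $h$.

(a) For $h=h_{r_2}$ we have $N\|h\|_2^2\lesssim1$. This gives the lower bound $r_2^{2\beta}$ in every dimension.

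(b) Let $d\ge2$ and $h=h_r$ with $r=r_3$. Then $\int|h|Q_t|h|\lesssim r^{2s+d}\min(1,r^dt^{-d/\alpha})$. As $2\gamma<d$, the middle expression in \eqref{KL} is $\lesssim1+nr^{2s+d+2\gamma}=2$. This gives the lower bound $r_3^{2\beta}$.

(c) Let $d=1$ and $h=\epsilon N^{-1/2}\Phi_{r_0}$. Then \eqref{sep} and \eqref{KL} give the lower bound $N^{-1}$.

(d) Let $d=1$ and $\gamma=\frac12$. Let $J$ be the set of $j$ with $r_2\le2^{-j}\le r_0$, so that $|J|\asymp\log N$, and take
\[
h=\epsilon(N|J|)^{-1/2}\sum_{j\in J}2^{j/2}\Phi_{2^{-j}}.
\]
Then $\|h\|_{C^s}\lesssim\epsilon N^{-1/2}r_2^{-s-1/2}=\epsilon$. Moreover $|h(y)|^2\lesssim(N|J|)^{-1}(r_2+|y-x|)^{-1}$, so $N\|h\|_2^2\lesssim1$. By \eqref{sep}, $\mu_h(x)-1\gtrsim(|J|/N)^{1/2}$. This gives the lower bound $N^{-1}\log N$.

{\it Step 4: unknown noise.} It remains to show $\mathcal R_T(\mathcal F)\gtrsim1/T$. Let $F_\tau(z):=c_1|z|^{-d-\alpha}+\tau$. We compare $F_0$ with $F_\tau$ for $\tau=T^{-1/2}$, under the same drift $b(y)=\epsilon\nabla\cos(\xi\cdot(y-x))$, where $\xi=(2\pi,0,\dots,0)$. At nonzero frequencies $\psi_{F_\tau}=\psi_{F_0}+\tau$, and both are real. Hence $\Gamma_{F_\tau}=-\int_0^\infty e^{-\tau t}\nabla q_t\,dt$, where $q_t$ refers to $F_0$, and $\|\Gamma_{F_\tau}-\Gamma_{F_0}\|_1\lesssim\tau$. By \eqref{stab}, $\|\mu_{b,F_\tau}-\mu_{b,F_0}\|_\infty\lesssim\tau$ and
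\[
\mu_{b,F_\tau}(x)-\mu_{b,F_0}(x)=\epsilon|\xi|^2\Big(\frac1{\psi_{F_0}(\xi)+\tau}-\frac1{\psi_{F_0}(\xi)}\Big)+O(\epsilon^2\tau).
\]
For a small fixed $\epsilon$, this has absolute value $\gtrsim\tau$. Under both hypotheses the law of the path is determined by that of $(X_0,\nu)$ through the same map, because $F_0$ and $F_\tau$ are symmetric. The Kullback divergence is therefore $\lesssim\tau^2+T\int\tau^2/F_0\lesssim1$. \qed

\subsection{Proof of Theorem \ref{T4}}

Let $\mathfrak r^2$ be the maximal risk of the linear estimator built on $f$. We first bound its variance from below when $b=0$. Put $w=e^{-\Delta\psi(\xi)}$ with $\xi\ne0$. The martingale difference of $\sum_{i<n}e_\xi(X_{t_i})$ at step $l$ has variance $(1-|w|^2)|1-w^{n-l}|^2/|1-w|^2$. For $1\le l\le n/2$ we have $|w|^{n-l}\le\frac12$, and by \eqref{psi} this variance is $\gtrsim1/(\Delta|\xi|^\alpha)$. Different frequencies are orthogonal, by translation invariance. Hence
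\begin{equation}\label{linvar}
\mathfrak r^2\gtrsim T^{-1}\|f\|^2_{H^{-\alpha/2}}.
\end{equation}
The same bound holds for $\frac1T\int_0^Tf(X_t)dt$, which is the $L^2(\P_0)$ limit of the discrete averages.

Now let $h=h_r$ be as in the previous proof. Since $\mu_h$ is Lipschitz, $\|h\mu_h\|_2+r\|\nabla(h\mu_h)\|_2\lesssim r^{s+d/2}$. By interpolation and $\mu_h=1+\Gamma*(h\mu_h)$,
\[
\|\mu_h\|_{H^{\alpha/2}}\lesssim\|h\mu_h\|_{H^{1-\alpha/2}}\lesssim r^{\beta+(d-\alpha)/2}.
\]
The biases under the drifts $0$ and $h$ are both at most $\mathfrak r$. Together with \eqref{linvar}, this gives
\[
r^\beta\lesssim\mu_h(x)-1\le2\mathfrak r+\Big|\int f(\mu_h-1)\Big|\lesssim\mathfrak r\big(1+\sqrt T\,r^{\beta+(d-\alpha)/2}\big).
\]
We conclude by taking $r=T^{-1/(2\beta+d-\alpha)}$ if $d\ge2$, and $r=r_0$ if $d=1$. \qed

\subsection{Proof of Proposition \ref{P2}}\label{S45}

Let $H:=\rho*(\mu D)/(\rho*\mu)$. Then $\|H\|_*\lesssim Zr^s$, and so $\int|g||H|\lesssim Zr^s$. Since $B_lW_{l-1}=\bar\mu(W_{l-1}-W_l)$, we have the identity
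\begin{equation}\label{dec}
V-\rho*(\mu D)=H(\bar\mu-\rho*\mu)-H\bar\mu W_k+\sum_{l=1}^kW_{l-1}(U_l-HB_l).
\end{equation}
As $\mu$ is Lipschitz, $\|\bar\mu-\rho*\mu\|_\infty\lesssim Zr^\gamma$. The first term of \eqref{dec}, integrated against $g$, is therefore $O(Z^2r^\beta)$.

{\it Step 1: the covariance of $B_l$.} Let $a=r+|y-y'|$. By \eqref{hk} and $\phi_t(z)\le(t^{1/\alpha}+|z|)^{-d}$,
\[
\big|\Cov\big(\rho(y-X_0),\rho(y'-X_t)\big)\big|\lesssim(a+t^{1/\alpha})^{-d},\qquad0\le t\le1.
\]
For $t\ge1$ the covariance is $O(e^{-ct})$. Summing over the lags and using $\Delta\le a^\alpha$, we get
\begin{equation}\label{cov}
|\Cov(B_l(y),B_l(y'))|\lesssim\frac{a^{-(d-\alpha)_+}}T\le\begin{cases}(1+|y-y'|/r)^{-\theta}&\text{if }d\ge2,\\ r^\theta&\text{if }d=1.\end{cases}
\end{equation}
Moreover $|\E(1-B_l(y)/\bar\mu(y))|\lesssim\min(1,Zr^\gamma)$. By independence of the blocks,
\begin{equation}\label{W}
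\sup_y\E W_l(y)^2\lesssim1,\qquad0\le l\le k.
\end{equation}

{\it Step 2: the term with $W_k$.} The expectation $\E[W_k(y)W_k(y')]$ is the $k$th power of the corresponding expectation for one block. Since $k\theta\ge d+1$, \eqref{cov} gives
\[
|\E[W_k(y)W_k(y')]|\lesssim Z^2r^{2\gamma}+\mathbf 1_{\{d\ge2\}}(1+|y-y'|/r)^{-d-1}.
\]
The product has thus turned the slowly decaying correlation \eqref{cov} into an integrable one. In $\E(\int g\cdot H\bar\mu W_k)^2$, the first term of this bound contributes $O(Z^4r^{2\beta})$. For the second, we use $|H|\lesssim Zr^s\omega$ and substitute $y=x+ru$. Its contribution is at most
\[
CZ^2r^{2\beta}\int_{\R^d}\!\int_{\R^d}\frac{\vartheta(u)\vartheta(u')}{(1+|u-u'|)^{d+1}}\,du\,du',\qquad\vartheta(u):=|u|^{\gamma-d}(1+|u|)^\eta.
\]
For $d\ge2$ we have $2(\gamma+\eta)<d$, so $\vartheta\in L^1(\R^d)+L^2(\R^d)$. The kernel belongs to $L^1\cap L^\infty$, and the double integral is finite.

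{\it Step 3: the centred terms.} We fix $l$, condition on the earlier blocks and write $W=W_{l-1}$. Then
\begin{equation}\label{split}
\int Wg\cdot(U_l-HB_l)=\frac1{n'}\sum_i\big(\rho*(Wg)\big)(X_{t_i})\cdot\big(R_i-D(X_{t_i})\big)+\frac1{n'}\sum_if(X_{t_i}),
\end{equation}
where the sums run over block $l$ and
\[
f(z):=\int W(y)\,g(y)\cdot\big(D(z)-H(y)\big)\rho(y-z)\,dy.
\]
The first sum in \eqref{split} is a martingale. We have $(\rho*|g|)(z)\lesssim(r+|z-x|)^{\gamma-d}$. By \eqref{W} and Minkowski's inequality, the second moment of this term is $\lesssim I(r)/(n\kappa^2)=I(r)/N$.

For the second sum we write $f\mu=\int W(y)g(y)\cdot A_y\,dy$, with
\[
A_y(z):=\big(D(z)-H(y)\big)\rho(y-z)\mu(z).
\]
By the definition of $H$, each $A_y$ has integral zero. Also $|A_y|\lesssim Zr^s\omega(y)\rho(y-\cdot)$. Put $G:=Zr^s\rho*(|W||g|\omega)$. Then $\int f\mu=0$ and $|f\mu|\lesssim G$. For smooth $u$, the $L^1$ Poincar\'e inequality on each ball $B(y,r)$ gives $|\int f\mu u|\lesssim r\int G|\nabla u|$. Hence $\|f\mu\|_{H^{-1}}\lesssim r\|G\|_2$, and by interpolation $\|f\mu\|^2_{H^{-\alpha/2}}\lesssim r^\alpha\|G\|_2^2$.

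We apply Lemma \ref{L3}, noting that $1/n=\Delta/T\le r^\alpha/T$, and then \eqref{W}. The second moment of the last term in \eqref{split} is at most
\[
C\frac{r^\alpha}T\E\|G\|_2^2\lesssim Z^2r^{2\beta}\cdot\frac{r^{\alpha-2d}}T\int(1+|z|/r)^{2\gamma+2\eta-2d}\,dz.
\]
It remains to check that the factor after $Z^2r^{2\beta}$ is bounded. If $d\ge2$, the integral is $O(r^d)$ and $Tr^{d-\alpha}\ge1$. If $d=1$, we use $T\ge1$ and $r^{\alpha-2}=r^{\gamma-1}\lesssim r^{-1}(1+|z|/r)^{-\gamma}$. The factor is then at most $C\int_\R(1+|u|)^{\gamma+2\eta-2}du$, which is finite since $\gamma+2\eta<1$.

Adding the contributions of the three terms in \eqref{dec} proves the proposition. \qed

\end{document}
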